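\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\IoU}{\mathrm{IoU}}
\newcommand{\Dice}{\mathrm{Dice}}
\newcommand{\eps}{\varepsilon}

\title{Intersection over Union is not submodular\\ on any lattice of subexponential height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerdoncuff and Emonet showed that neither the Intersection over Union (IoU) nor its negative is submodular when predictions are ordered by inclusion. We extend this to every encoding of the predictions by a lattice that does not depend on the ground truth. On $m$ pixels, exact submodularity of either sign requires height $2^m$, so no lattice does better than a total order. For the IoU, an additive violation below $1/3$ by a fixed margin still requires height $2^{\Omega(m)}$. The same holds for the IoU loss when the size of the prediction is submodular, and it holds with $1/12$ in place of $1/3$ without that assumption. The constant $1/3$ is optimal: it is reached for both signs by a distributive lattice of height $O(m^3)$, on which the Dice score is exactly modular.
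\end{abstract}

\noindent\textbf{Keywords:} Intersection over Union $\cdot$ Jaccard index $\cdot$ Dice score $\cdot$ Submodularity on lattices $\cdot$ Lower bound

\section{Definitions}

We need submodularity on a general lattice, the two scores, and the notion of an encoding. The set of pixels is $V=\{1,\dots,m\}$.

\begin{definition}
Let $L$ be a finite lattice and let $\eta\ge0$. A function $f:L\to\mathbb R$ is \emph{$\eta$-submodular} if
\[
f(x\wedge y)+f(x\vee y)\le f(x)+f(y)+\eta\qquad\text{for all }x,y\in L.
\]
It is \emph{submodular} if this holds with $\eta=0$, and \emph{modular} if $f$ and $-f$ are both submodular. The \emph{height} of $L$ is the largest number of elements in a chain of $L$.
\end{definition}

\begin{definition}
For a prediction $A\subseteq V$ and a ground truth $Y\subseteq V$, let
\[
\IoU_Y(A)=J(A,Y)=\frac{|A\cap Y|}{|A\cup Y|},\qquad \Dice_Y(A)=\frac{2|A\cap Y|}{|A|+|Y|}.
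\]
Both are $1$ when $A=Y=\emptyset$. They satisfy $\IoU=\varphi(\Dice)$, where $\varphi(x)=x/(2-x)$ is increasing and strictly convex on $[0,1]$.
\end{definition}

\begin{definition}
An \emph{encoding} is a finite lattice $L$ with a surjective map $\pi:L\to2^V$, called the decoder. We say that $\IoU$ is $\eta$-submodular in this encoding if $x\mapsto\IoU_Y(\pi(x))$ is $\eta$-submodular for every $Y\subseteq V$. We use the same language for $-\IoU$ and $\Dice$. The \emph{size} is the function $x\mapsto|\pi(x)|$.
\end{definition}

The lattice need not be distributive. The decoder need not be injective, act pixel by pixel, or be efficiently computable.

\section{The context of this result}

Kerdoncuff and Emonet \cite{ke} proved that neither $\IoU$ nor $-\IoU$ is submodular when $L=(2^V,\subseteq)$ and $\pi$ is the identity. Berman et al.\ \cite{yes} agreed with this statement and explained that it does not contradict \cite{yu,softmax}, which use the submodularity of $-\IoU_Y$ in the set of mispredictions $A\triangle Y$. So the answer depends on how the predictions are ordered.

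The order by mispredictions changes with $Y$, and this matters as soon as the loss is averaged over ground truths. For $m=3$, the second difference of $\IoU_{\{1\}}+\IoU_{\{3\}}$ in the pixels $1,2$ is $-1/2$ at $\emptyset$ and $1/6$ at $\{3\}$. A change of variable $A\mapsto A\triangle Z$ reverses both signs or neither, so none makes this sum submodular or supermodular. Such changes of variable are studied in \cite{hamming,hidden}. The Lov\'asz hinge, which is built on the mispredictions, is inconsistent for the IoU under sign decoding \cite{abstain}.

It is therefore natural to look for one encoding that serves all ground truths. Every expected loss would then be submodular. The height measures the cost of such an encoding. A distributive lattice of height $N+1$ is a sublattice of $\{0,1\}^N$, and its submodular functions have convex Lov\'asz extensions in dimension $N$ \cite{fujishige}. A model with $n$ variables, each having $\ell$ ordered labels, has height $n(\ell-1)+1$. Listing all predictions in a total order makes every function modular, at height $2^m$. We show that an exponential cost cannot be avoided, even with a constant error.

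\begin{theorem}\label{thm:approx}
Let $\eps>0$, and suppose that an encoding satisfies one of the following.
\begin{enumerate}
\item[(a)] $\IoU$ is $(\frac13-\eps)$-submodular.
\item[(b)] $-\IoU$ is $(\frac13-\eps)$-submodular, and the size is submodular.
\item[(c)] $-\IoU$ is $(\frac1{12}-\eps)$-submodular.
\end{enumerate}
Then its height is at least $\exp(\eps^2m/800-1)$.
\end{theorem}

\begin{theorem}\label{thm:exact}
The least height of an encoding in which $\IoU$ is submodular is exactly $2^m$. The same is true for $-\IoU$.
\end{theorem}

The constant $1/3$ in (a) and (b) cannot be increased.

\begin{theorem}\label{thm:gale}
There is an encoding with $L$ distributive, $\pi$ bijective and height at most $(m^3-m)/6+m+1$, in which $\Dice$ and the size are modular, and both $\IoU$ and $-\IoU$ are $\frac13$-submodular.
\end{theorem}

These results reverse the usual comparison of the two scores. In the mispredictions, the IoU loss is submodular and the Dice loss is not (see \cite{dice}). In an order that does not depend on the ground truth, only the Dice loss can be made submodular at polynomial cost.

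The closest lower bound that we know is due to Zhang \cite{zhang}, who proves that an exactly calibrated convex surrogate for the IoU loss needs exponential dimension. Through the Lov\'asz extension, this already bears on the case of Theorem~\ref{thm:exact} that concerns $-\IoU$ on distributive lattices. As noted in \cite{zhang}, it gives no bound at a fixed tolerance. Theorem~\ref{thm:approx} allows a constant error, and both of our lower bounds hold on arbitrary lattices. The proofs do not use \cite{zhang}.

\section{Proof of the non-submodularity on lattices}

We first follow a prediction along a chain. We then treat $\IoU$, $-\IoU$ and the exact case in turn.

\subsection{A prediction along a maximal chain}

Fix a maximal chain $x_0<\dots<x_N$ of $L$ and let $W_t=\pi(x_t)$. Given $A\subseteq V$, choose $z\in L$ with $\pi(z)=A$ and let
\[
C_t=\pi(z\wedge x_t),\qquad D_t=\pi(z\vee x_t).
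\]
Since $x_0$ and $x_N$ are the bottom and the top of $L$, we have $(C_0,D_0)=(W_0,A)$ and $(C_N,D_N)=(A,W_N)$. The first assertion below is a standard observation from arguments of Jordan--H\"older type.

\begin{property}\label{p:chain}
For each $t<N$, we have $C_{t+1}=C_t$ or $D_{t+1}=D_t$. Consequently, for all $\alpha,\beta\le1$ there is a $t$ at which the inequalities $J(A,C_t)\ge\alpha$ and $J(A,D_t)\ge\beta$ are both true or both false.
\end{property}

\begin{proof}
If $z\wedge x_{t+1}\le x_t$, then $z\wedge x_{t+1}=z\wedge x_t$. Otherwise the maximality of the chain gives $x_{t+1}=x_t\vee(z\wedge x_{t+1})\le x_t\vee z$, so $z\vee x_{t+1}=z\vee x_t$.

Suppose that exactly one of the two inequalities holds at every $t$. At each step one of them keeps its truth value, so both do. This is impossible, because the second holds at $t=0$ and the first holds at $t=N$.
\end{proof}

We will use submodularity only at the single time given by Property~\ref{p:chain}, so errors do not accumulate along the chain. The conclusion will be that every prediction resembles some $W_t$. This forces the chain to be long.

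\begin{property}\label{p:cover}
Let $0<\delta\le1$. If every nonempty $A\subseteq V$ satisfies $J(A,W_t)\ge\delta$ for some $t$, then $N+1\ge\exp(\delta^2m/8-1)$.
\end{property}

\begin{proof}
Let $k=\lfloor\delta m/8\rfloor$. There is nothing to prove if $k=0$. Otherwise let $A$ be a uniformly random set of size $k$, and fix $W\subseteq V$. If $J(A,W)\ge\delta$, then $|A\cap W|\ge\ell:=\lceil\delta\max(k,|W|)\rceil$. This has probability at most
\[
\binom{|W|}{\ell}\Big(\frac km\Big)^{\ell}\le\Big(\frac{e|W|k}{\ell m}\Big)^{\ell}\le\Big(\frac e8\Big)^{\ell}\le e^{-\delta k}.
\]
A union bound gives $N+1\ge e^{\delta k}$.
\end{proof}

The next property removes a small overlap between $A$ and $W$.

\begin{property}\label{p:overlap}
If $A\ne\emptyset$ and $J(A,C)\ge\alpha>0$, then $J(W,C)\le J(W\setminus A,C)+J(A,W)/\alpha$ for every $W$.
\end{property}

\begin{proof}
We have $|A\setminus C|\le(1/\alpha-1)|C|$, so $|A\cup W|\le|W\cup C|+|A\setminus C|\le|W\cup C|/\alpha$. Hence
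\[
J(W,C)\le\frac{|(W\setminus A)\cap C|}{|W\cup C|}+\frac{|A\cap W|}{|W\cup C|}\le J(W\setminus A,C)+\frac{J(A,W)}{\alpha}.\qedhere
\]
\end{proof}

For four sets $A,W,C,D$ we will write
\[
p=J(A,C),\quad q=J(A,D),\quad r=J(W,C),\quad s=J(W,D),\quad u=J(C,D),\quad j=J(A,W).
\]
By Property~\ref{p:cover} with $\delta=\eps/10$, Theorem~\ref{thm:approx} follows once we rule out a nonempty set $A$ such that
\begin{equation}\label{eq:far}
J(A,W_t)<\eps/10\qquad\text{for all }t.
\end{equation}

\subsection{The case of the IoU}

The constant $1/3$ comes from the following inequality between four arbitrary sets.

\begin{property}\label{p:four}
If $p\ge\frac13$ and $q\ge\frac13$, then $\min(p+r,\,q+s)\le\frac23+u+3j$.
\end{property}

\begin{proof}
If $A=\emptyset$, then $C=D=\emptyset$, $u=1$ and $r=j$, and the claim holds. Otherwise $A$, $C$ and $D$ are nonempty. By Property~\ref{p:overlap}, replacing $W$ by $W\setminus A$ lowers each of $r$ and $s$ by at most $3j$. It therefore suffices to treat the case $A\cap W=\emptyset$. In this case $p+r\le(|A\cap C|+|W\cap C|)/|C|\le1$, and likewise $q+s\le1$.

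Measure all sets as fractions of $|C\cup D|$. Let $a_1,w_1,e_1$ be the parts of $C\setminus D$ lying in $A$, in $W$ and in neither. Define $a_2,w_2,e_2$ in the same way for $D\setminus C$. Let $a_3$ and $w_3$ be the parts of $C\cap D$ inside and outside $A$. These eight numbers sum to $1$, and $a_3+w_3=u$. Bounding each union from below gives
\begin{align*}
p(1-w_2-e_2)&\le a_1+a_3, & q(1-w_1-e_1)&\le a_2+a_3,\\
r(1-a_2-e_2)&\le w_1+w_3, & s(1-a_1-e_1)&\le w_2+w_3.
\end{align*}
Add $pe_2$, $(1-p)e_2$, $qe_1$ and $(1-q)e_1$ to $a_1$, $w_1$, $a_2$ and $w_2$ respectively, and then set $e_1=e_2=0$. The total is unchanged. The four inequalities are preserved because $r\le1-p$ and $s\le1-q$. By symmetry we may now assume that $a_2+w_2\le a_1+w_1$, and we will show that $q+s\le\frac23+u$.

Put $a=a_1$, $w=w_1$, $d=1-a-w$, $y=w_2+w_3$ and $v=\frac13-u$. Then
\begin{equation}\label{eq:reduced}
q(d+a)\le d-y,\qquad s(d+w)\le y,\qquad d\le\frac{1+u}2,\qquad y\ge3(v-a).
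\end{equation}
The last inequality follows from $(1-y)/3\le p(1-w_2)\le a+u$. Also $d>0$. Indeed $d=0$ would give $u=y=0$, then $a=0$ by the first inequality, and this contradicts the last one.

\emph{First case: $a\ge w$.} Since $q\ge\frac13$,
\[
\big(q+s-\tfrac23\big)(d+w)\le\big(q-\tfrac13\big)(d+a)+\big(s-\tfrac13\big)(d+w)\le\frac{2d-1}3.
\]
If $d\le\frac12$, this gives $q+s\le\frac23$. Otherwise $d+w>\frac12$ and $2d-1\le u$, so $q+s\le\frac23+\frac23u$.

\emph{Second case: $a<w$.} We must show that $1-q-s\ge v$. By \eqref{eq:reduced},
\[
1-q-s\ge\frac a{d+a}+y\Big(\frac1{d+a}-\frac1{d+w}\Big),
\]
and the coefficient of $y$ is positive. If $a\ge v$, the first term suffices because $d+a\le1$. If $a<v$, we use $y\ge3(v-a)$, then $d+w=1-a$ and $d+a\le n:=\frac23-\frac v2+a$. This gives
\begin{align*}
1-q-s-v&\ge\frac{3v-2a}{n}-\frac{3(v-a)}{1-a}-v\\
&=\frac{(3v-2a)(1-a)-n(4v-3a-av)}{n(1-a)}\\
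&=\frac{\frac13(3v-4a)^2+u\big(v+\frac12av-a^2\big)}{n(1-a)}.
\end{align*}
The last equality is checked by expanding with $u=\frac13-v$. The result is nonnegative since $0\le a<v\le\frac13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Let $A$ satisfy \eqref{eq:far}. Take $t$ from Property~\ref{p:chain} with $\alpha=\beta=\frac13$, and let $(W,C,D)=(W_t,C_t,D_t)$. The hypothesis, applied to $z$ and $x_t$ with the ground truths $Y=C$ and $Y=D$, gives
\[
p+r\ge\tfrac23+u+\eps,\qquad q+s\ge\tfrac23+u+\eps.
\]
If $p,q\ge\frac13$, this contradicts Property~\ref{p:four}, because $3j<\eps$. If $p,q<\frac13$, then $r,s>\frac13$, and it contradicts Property~\ref{p:four} with $A$ and $W$ exchanged.
\end{proof}

\subsection{The case of the IoU loss}

Suppose that $-\IoU$ is $\eta$-submodular, and let $A\neq\emptyset$ satisfy \eqref{eq:far}. For any $t$, let $(W,C,D)=(W_t,C_t,D_t)$. The ground truths $Y=A$ and $Y=W$ give
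\begin{equation}\label{eq:loss}
p+q\ge1-\eta,\qquad r+s\ge1-\eta.
\end{equation}
We write $W'=W\setminus A$, $r'=J(W',C)$ and $s'=J(W',D)$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Here $\eta=\frac13-\eps$. Take $t$ from Property~\ref{p:chain} with $\alpha=\beta=\frac13$. By \eqref{eq:loss}, $p$ and $q$ are not both below $\frac13$, so $p,q\ge\frac13$. Property~\ref{p:overlap} then gives
\[
r'+s'\ge\tfrac23+\eps-6j>\tfrac23+\tfrac25\eps.
\]
Since $A$ and $W'$ are disjoint and $p/(1+p)\ge\frac14$,
\[
|C|\ge|A\cap C|+|W'\cap C|\ge\frac{|A|+|C|}4+\frac{r'}{1+r'}\big(|W'|+|C|\big).
\]
We solve for $|C|$ and bound two convex functions of $r'$ by their tangents at $\frac13$:
\[
|C|\ge\frac{1+r'}{3-r'}|A|+\frac{4r'}{3-r'}|W'|\ge\frac{|A|+|W'|}2+\frac9{16}\Big(r'-\frac13\Big)\big(|A|+3|W'|\big).
\]
The same bound holds for $|D|$ with $s'$. Adding the two, we obtain
\[
|C|+|D|\ge\Big(1+\frac9{40}\eps\Big)|A\cup W|>(1+j)\,|A\cup W|=|A|+|W|.
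\]
This contradicts the submodularity of the size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(c)]
Here $\eta=\frac1{12}-\eps$. Take $t$ from Property~\ref{p:chain} with $\alpha=\frac15$ and $\beta=\frac57$. Since $\alpha+\beta<\frac{11}{12}$, \eqref{eq:loss} forces $p\ge\frac15$ and $q\ge\frac57$. Property~\ref{p:overlap} then gives
\[
r'+s'\ge\tfrac{11}{12}+\eps-\tfrac{32}5j>\tfrac{11}{12}.
\]
Measure sets as multiples of $|A|$, and let $w=|W'|$, $y_1=|C\cap W'|$ and $y_2=|D\cap W'|$. We have $y_1\le w$ and $|A\cap C|\ge\frac15(1+y_1)$. We also have $1\ge|A\cap D|\ge\frac57(1+y_2)$, so $y_2\le\frac25$. Therefore
\[
r'\le\frac{y_1}{w+\frac15(1+y_1)}\le\frac{5w}{6w+1},\qquad s'\le\frac{y_2}{w+\frac57(1+y_2)}\le\frac2{5(w+1)}.
\]
With $\tau=(6w+1)/(w+1)$, this gives the contradiction
\[
r'+s'\le\frac{37}{25}-\frac1\tau-\frac{2\tau}{25}\le\frac{37}{25}-\frac{2\sqrt2}5<0.915<\frac{11}{12}.\qedhere
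\]
\end{proof}

\subsection{The exact case}

When no error is allowed, the meet and the join have very few possible values.

\begin{property}\label{p:rigid}
Suppose that $J(A,Y)+J(B,Y)\le J(C,Y)+J(D,Y)$ for all $Y\subseteq V$. Then either $(C,D)$ is one of $(A,B)$ and $(B,A)$, or $A$ and $B$ are nonempty and disjoint with $C=D=A\cup B$.
\end{property}

\begin{proof}
Let $\mu_X$ be the vector of the values $J(X,Y)$ with $|Y|\le1$. It is the uniform distribution on the singletons of $X$, or the point mass at $\emptyset$ if $X$ is empty. Over these $Y$, both sides of the hypothesis sum to $2$. Hence
\[
\mu_A+\mu_B=\mu_C+\mu_D=:\mu.
\]
If one of $A,B$ equals one of $C,D$, then the remaining two sets are equal and we are done. This happens whenever one of the four sets is empty. So assume that all are nonempty. Then $U:=A\cup B=C\cup D$, and we regard $\mu$ as a function on $U$. Call the four sizes $a,b,c,d$, and assume that $a\le b$ and $c\le d$.

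If $C=D$, then $\mu$ is constant on $U$. It follows that $A=B=U$ or $A\cap B=\emptyset$, as claimed.

Now let $C\ne D$. The ground truth $Y=U$ gives $a+b\le c+d<2|U|$, so $A\ne B$. The minimum of $\mu$ on $U$ is then both $1/b$ and $1/d$. Hence $b=d$ and $a\le c$. If $c<d$, the set where $\mu=1/d$ is both $U\setminus A$ and $U\setminus C$, so $A=C$.

There remains the case $b=c=d$. Then $\mu\le2/b$, so either $a=b$ or $A\cap B=\emptyset$. In both cases $J(X,B)=\varphi(\xi_X)$ for $X=A,C,D$, where $\xi_X=|X\cap B|/|X|$. Summing $\mu$ over $B$, and using the ground truth $Y=B$, we get
\[
1+\xi_A=\xi_C+\xi_D,\qquad \varphi(1)+\varphi(\xi_A)\le\varphi(\xi_C)+\varphi(\xi_D).
\]
Strict convexity forces $\xi_C=1$ or $\xi_D=1$, that is, $B=C$ or $B=D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A total order gives the upper bound. For the lower bound, call $A$ \emph{missing} if it differs from every $W_t$.

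Suppose that $\IoU$ is submodular and that $A$ is missing. Since $A\ne W_t$, Property~\ref{p:rigid} with the two pairs exchanged shows that exactly one of $C_t,D_t$ equals $A$, for every $t$. This contradicts Property~\ref{p:chain} with $\alpha=\beta=1$. So no set is missing, and $N+1\ge2^m$.

Suppose now that $-\IoU$ is submodular and that $A$ is missing. By Property~\ref{p:rigid}, every time $t$ has one of three types:
\[
\text{early: }(C_t,D_t)=(W_t,A),\qquad\text{late: }(C_t,D_t)=(A,W_t),\qquad\text{middle: }C_t=D_t=A\sqcup W_t\ne A.
\]
Time $0$ is early and time $N$ is late. Let $t$ be the first late time, and let $t'$ be the last early time before it. At most one of $C,D$ changes at each step. Hence $t>t'+1$, and the times strictly between $t'$ and $t$ are middle times with a common value $C=D=M$.

Just after $t'$ the set $D$ changes, so $W_{t'}=C_{t'}=M$. Just before $t$ the set $C$ changes, so $W_t=D_t=M$. Thus $W_t$ repeats an earlier set of the chain, and $A=W_t\setminus W_{t-1}$. Different missing sets therefore give different times of repetition. Since $N+1$ is the number of distinct sets $W_t$ plus the number of repetitions, we have $N+1\ge2^m$.
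\end{proof}

\section{Explanation of the constant $1/3$}

The lattice that reaches $1/3$ combines two classical ingredients. One is the Gale order on sets of equal size \cite{gale}. The other is the linearity of the Dice score on predictions of a given size, which underlies the F-measure maximizer of \cite{waegeman}.

\begin{proof}[Proof of Theorem~\ref{thm:gale}]
Take $L=2^V$ and let $\pi$ be the identity. Declare $A\prec B$ whenever $|A|<|B|$. For $A=\{a_1<\dots<a_k\}$ and $B=\{b_1<\dots<b_k\}$, declare $A\preceq B$ if $a_i\le b_i$ for all $i$. The sets of size $k$ form a sublattice of a product of chains, with
\[
A\wedge B=\{\min(a_i,b_i):i\le k\},\qquad A\vee B=\{\max(a_i,b_i):i\le k\}.
\]
So $L$ is an ordinal sum of distributive lattices, and it is distributive. Along a chain of sets of size $k$, the sum of the elements increases strictly and has $k(m-k)+1$ possible values. Summing over $k$ gives the bound on the height.

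A comparable pair satisfies the submodular inequality with equality, for any function. If $A$ and $B$ are incomparable, then $A$, $B$, $A\wedge B$ and $A\vee B$ have the same size, and
\[
\mathbf 1_{A\wedge B}+\mathbf 1_{A\vee B}=\mathbf 1_A+\mathbf 1_B.
\]
Hence the size and every $\Dice_Y$ are modular.

Let $\sigma=\Dice_Y(A)+\Dice_Y(B)$. Both $\IoU_Y(A)+\IoU_Y(B)$ and $\IoU_Y(A\wedge B)+\IoU_Y(A\vee B)$ have the form $\varphi(x)+\varphi(\sigma-x)$ with $x,\sigma-x\in[0,1]$. By convexity they differ by at most
\[
\varphi(\sigma)-2\varphi(\sigma/2)\quad\text{if }\sigma\le1,\qquad\qquad 1+\varphi(\sigma-1)-2\varphi(\sigma/2)\quad\text{if }\sigma\ge1.
\]
Since $\varphi'$ is increasing, the first expression increases with $\sigma$ and the second decreases. Their maximum is $1-2\varphi(\frac12)=\frac13$.
\end{proof}

The worst case is a pair of disjoint predictions of equal size whose meet and join each take half of both. Each mixture then has IoU $1/3$ with each original. This configuration also gives equality in Property~\ref{p:four}.

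For the loss, no Boolean lattice comes close to this value, whatever its dimension. Indeed $\sum_iJ(X,\{i\})\le1$ for every $X$, so some pixel $i$ has $J(W_0,\{i\})+J(W_N,\{i\})\le2/m$. Take an element decoded to $\{i\}$ together with its complement. This pair violates the submodularity of $-\IoU_{\{i\}}$ by at least $1-2/m$.

The theorems also bound the distance to submodularity, since a function within uniform distance $\rho$ of a submodular one is $4\rho$-submodular. In an encoding of height $2^{o(m)}$, some $\IoU_Y$ is therefore at distance at least $\frac1{12}-o(1)\approx0.0833$ from all submodular functions. For the loss, the same bound holds when the size is submodular, and $\frac1{48}-o(1)$ holds in general. In the other direction, the known inequality $0\le\Dice-\IoU\le3-2\sqrt2$ \cite{dice} shows that the encoding of Theorem~\ref{thm:gale} achieves distance at most $(3-2\sqrt2)/2\approx0.0858$ for both signs.

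Theorem~\ref{thm:approx} does not rest on the convention for the empty set. Its proof uses only ground truths in the image of $\pi$, and it needs that image to contain only the sets of the size $k$ chosen in Property~\ref{p:cover}. It thus remains true when predictions and ground truths are restricted to one family containing these sets, such as the nonempty sets. The two must be restricted together. If $\emptyset$ were a prediction but not a ground truth, then an antichain whose bottom and top are decoded to $\emptyset$ would make $\IoU$ trivially submodular.

One constant is not determined here. For $-\IoU$ with no assumption on the size, the least violation attainable at subexponential height lies between $1/12$ and $1/3$.

\end{document}
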